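\documentclass[onecolumn,letter]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cA}{{\cal A}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\rE}{{\rm E}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\oW}{\overline{W}}
\newcommand{\efix}{e_{\rm fix}}
\newcommand{\elin}{e_{\rm lin}}
\newcommand{\eran}{e_{\rm ran}}
\newcommand{\egal}{e_{\rm Gal}}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Quantum wiretap channel with fixed error correcting code and limits on its exponent of leaked information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A practical wiretap code consists of a given error correcting code and a random subcode.
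The known general bounds guarantee a smaller exponent of leaked mutual information for this construction than for a randomly chosen error correcting code.
We show that the difference cannot be removed.
For an additive channel with four inputs and a suitable sacrifice rate, a fixed linear code has exactly half the random coding exponent, even with its best subcode.
In odd characteristic, almost every additive noise gives a strict loss at all but finitely many sacrifice rates above the eavesdropper's mutual information.
For binary additive channels, no code loses anything when the two output states commute or are pure, but a loss occurs on an interval of rates for a pair of four-dimensional mixed states.
Finally, we construct channels for which the worst exponent over all codes, linear or not, determines the Shannon capacity of a given graph to any prescribed accuracy.
\end{abstract}

\section{Introduction}
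In the wiretap channel model \cite{Wyner,Deve}, Alice has to protect her message against both the noise in Bob's channel and the observation by Eve.
In practice these tasks are separated.
An error correcting code $C_1$ is chosen for Bob's channel.
A subcode $C_2\subset C_1$ is then drawn at random, and a message is sent as a uniformly random element of a coset of $C_2$ \cite{H11,TV}.
The rate $R$ of $C_2$ is called the sacrifice rate.
Since $C_1$ is chosen for the sake of its decoder, a useful security bound should hold for every $C_1$.

The bounds of this kind are weaker than those for a random $C_1$.
For classical additive channels, Hayashi \cite[Sec.~V]{H11} obtained one exponent of the leaked mutual information for a random $C_1$, and a smaller exponent of Gallager type for a fixed $C_1$.
The same difference appears in his treatment of the quantum wiretap channel \cite[Sec.~VI and Table I]{H}.
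There, a random linear code attains an exponent $e_{\rm R}$, while a fixed linear code is shown to attain an exponent $e_{\rm G}$, which equals $e_{\rm R}/2$ for classical additive noise.
The obstacle is that the R\'enyi information behind $e_{\rm R}$ lacks concavity in the input distribution.

Both bounds have since been improved by means of the sandwiched R\'enyi divergence \cite{H15,CGHHL}.
For a fixed code, the best general bound known to us combines these results with an inequality of Tomamichel, Berta and Hayashi \cite{TBH}.
It is again of Gallager type, and it lies between half the random coding exponent and the full one.
Exact exponents are known for classical random ensembles \cite{PTM}, and for privacy amplification of independent and identically distributed sources on one side of a critical rate \cite{HT,LYH}.
These results do not say whether some fixed code actually leaks more than a random code.

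This paper answers that question.
We express the worst exponent over fixed codes by a R\'enyi quantity of the code (Theorem \ref{t1}), and obtain the following results.
\begin{enumerate}
\item There is no loss for direct sums of additive channels, each of which has either pure outputs, or outputs with two eigenvalues and a completely mixed average (Theorem \ref{t2}).
This class contains all binary additive channels with commuting outputs.
\item There are additive channels and rates at which the Gallager-type bound is exact and is strictly below the random coding exponent.
For some of them, the exact exponent is $e_{\rm G}=e_{\rm R}/2$ (Theorem \ref{t3}).
Thus the factor $1/2$ in the fixed code bound of \cite{H} cannot be replaced by a larger constant.
\item In odd characteristic, a strict loss occurs for almost every additive noise, at all but finitely many rates above Eve's mutual information (Theorem \ref{t4}).
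\item There is a binary additive channel with four-dimensional outputs that has a strict loss on an interval of rates (Theorem \ref{t5}).
By the first result, this has no classical counterpart.
\item For every graph, there are channels whose worst exponent over all codes determines its Shannon capacity to any prescribed accuracy (Theorem \ref{t6}).
\end{enumerate}
The codes behind the third and fourth results are built from single parity checks.
Below a critical rate, the losses persist for every choice of $C_2$.

The sections are arranged in the following order.
Section \ref{s2} fixes the information quantities and the codes.
Section \ref{s3} derives the exponent of a fixed code and compares it with the known bounds.
Section \ref{s4} treats channels without loss, and Section \ref{s5} treats channels with loss.
Section \ref{s6} is devoted to channels defined by graphs.
Three lemmas are proved in the appendices.

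\section{Information quantities and codes}\label{s2}
\subsection{Single system}
All alphabets and dimensions are finite, logarithms are natural, and negative powers of a matrix are taken on its support.
For $s\ge0$, we always write $p:=s/(1+s)$.
When the support of $\sigma\ge0$ contains that of $\rho\ge0$, we put
\begin{align*}
Q_s(\rho\|\sigma):=\Tr(\sigma^{-p/2}\rho\,\sigma^{-p/2})^{1+s}.
\end{align*}
Then $\frac1s\log Q_s$ is the sandwiched R\'enyi divergence of order $1+s$ \cite{MDSFT,WWY}.
We use the following standard properties \cite{MDSFT,FL,MO}.
The quantity $Q_s$ is multiplicative under tensor products, additive under direct sums, jointly convex, monotone in $\rho$, and non-increasing under TP-CP maps.
For states, $s\mapsto\log Q_s(\rho\|\sigma)$ is convex.
Its slope is $D(\rho\|\sigma)$ at $s=0$, and tends to
$D_{\max}(\rho\|\sigma):=\log\min\{c:\rho\le c\sigma\}$ as $s\to\infty$.

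\subsection{Classical-quantum channel}
Eve's channel is $W:x\mapsto W_x$ with input alphabet $\cX$, and we assume that it is not constant.
For $x\in\cX^n$ we write $W_x:=W_{x_1}\otimes\cdots\otimes W_{x_n}$.
For a distribution $P$ we write $W\circ P:=\sum_xP(x)W_x$, and $W_C$ denotes the uniform average over a set $C$.

We fix a prime power $q$.
As in \cite{H}, the channel is called {\it additive} when $\cX$ is a vector space over $\bF_q$ and $W_x=U_xW_0U_x^\dagger$ for a projective unitary representation $U$ of $\cX$.
In this case, we restrict the output space to the support of $\oW:=W_{\cX}$ and define
\begin{align}
F_x:=\oW^{-p/2}W_x\oW^{-p/2},\qquad
\psi(s):=\log Q_s(W_0\|\oW)=\log\Tr F_x^{1+s}.\label{eF}
\end{align}
Eve's mutual information for the uniform input is $I(X;E)=\psi'(0)$.
A classical channel $W_x(y)=P(y-x)$ is said to have the {\it additive noise} $P$.
It satisfies
\begin{align}
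\psi(s)=s\log|\cX|+\log\sum_yP(y)^{1+s},\label{ecl}
\end{align}
which is strictly convex unless $P$ is uniform on its support.

\subsection{Security criterion}
A {\it code} of length $n$ is an injective map $\phi$ from $\cA=\bF_q^k$ to $\cX^n$.
Its rate is $\frac kn\log q$.
When $\phi$ is linear, we identify it with its image.
A {\it subcode} is a subspace $C_2\subset\cA$, and we put $\sN:=|\cA|$ and $\sL:=|C_2|$.
The message is uniform on $\cA/C_2$.
Alice chooses $a$ uniformly from the coset given by the message and sends $\phi(a)$.
The leaked information is
\begin{align*}
I(\phi,C_2):=\frac1\sN\sum_{a\in\cA}D\big(W_{\phi(a+C_2)}\,\big\|\,W_{\phi(\cA)}\big),
\end{align*}
which is the criterion $I_{\rm mix}$ of \cite{H}.

Throughout, the sacrifice rate satisfies $0<R<\log|\cX|$, and subcodes at length $n$ have dimension $l_n:=\lceil nR/\log q\rceil$.
The symbol $\rE$ denotes the average over all subspaces of this dimension when it is applied to a function of $C_2$.
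Our object is
\begin{align}
\efix(R):=\lim_{n\to\infty}\frac{-1}n\log\max_\phi\rE\,I(\phi,C_2),\label{efix}
\end{align}
where $\phi$ runs over the codes of length $n$ with $k>l_n$.
For an additive channel, $\elin(R)$ is defined by restricting the maximum to linear codes.
Theorem \ref{t1} shows that both limits exist.

\section{Fixed codes in a general framework}\label{s3}
\subsection{Single-shot bounds}
For a code $\phi$ of length $n$, we define
\begin{align*}
\psi(s|\phi)&:=\frac1n\log\frac1\sN\sum_{a\in\cA}Q_s(W_{\phi(a)}\|W_{\phi(\cA)}),\\
e(R|\phi)&:=\max_{0\le s\le1}\ sR-\psi(s|\phi).
\end{align*}
We call $R$ {\it subcritical} for $\phi$ when $s=1$ does not attain this maximum.
We call $\phi$ {\it degenerate} when all the states $W_{\phi(a)}$ coincide.

The following bound is the privacy amplification theorem \cite[Proposition 3.2]{CGHHL}, which sharpens \cite{H15}, applied to the universal$_2$ hash function $a\mapsto a+C_2$.

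\begin{proposition}\label{p1}
Suppose that a random subspace $C_2$ of size $\sL$ contains each nonzero element of $\cA$ with probability at most $\sL/\sN$.
Then, for $0<s\le1$, the average of $I(\phi,C_2)$ is at most $e^{n\psi(s|\phi)}/(s\sL^s)$.
\end{proposition}

For the opposite direction, consider states $\{\rho_a\}_{a\in\cA}$ that commute with their average $\sigma$.
They need not commute with each other.
Put $\ell_a:=\rho_a\sigma^{-1}$, and let $\Lambda$ be the positive random variable whose law is given by
$\rE f(\Lambda)=\frac1\sN\sum_a\Tr\rho_af(\ell_a)$.
Let $I(C_2)$ be the leaked information when Eve receives $\rho_a$ for the input $a$.

\begin{lem}\label{l1}
Every subspace $C_2$ of size $\sL$ satisfies
\begin{align}
I(C_2)\ge e^{-1}\Pr\{\Lambda\ge e\sL\}.\label{e1}
\end{align}
If $1<\sL<\sN$ and $\rE\min\{\Lambda,\sL\}\ge2$, a uniformly random subspace of size $\sL$ satisfies
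\begin{align}
\rE\,I(C_2)\ge\frac{\rE\min\{\Lambda/\sL,1\}}{64(q+2)}.\label{e2}
\end{align}
\end{lem}
Appendix \ref{a1} contains the proof.

\subsection{Asymptotic analysis}
For a code $\phi$ of length $b$, let $\phi^{(n)}$ be the product of $\lfloor n/b\rfloor$ copies of $\phi$, padded to length $n$ by a fixed letter (zero in the linear case).

\begin{thm}\label{t1}
Let $\phi$ be a non-degenerate code of rate greater than $R$. Then
\begin{align}
\lim_{n\to\infty}\frac{-1}n\log\rE\,I(\phi^{(n)},C_2)=e(R|\phi).\label{e3}
\end{align}
If $R$ is subcritical for $\phi$, then also
\begin{align}
\lim_{n\to\infty}\frac{-1}n\log\min_{C_2}I(\phi^{(n)},C_2)=e(R|\phi).\label{e4}
\end{align}
Moreover, $\efix(R)=\inf_\phi e(R|\phi)$, where $\phi$ runs over the codes of all lengths with rate greater than $R$.
For an additive channel, the same holds for $\elin(R)$ and linear codes.
\end{thm}

Up to the rounding of $l_n$, Equation (\ref{e4}) is a case of the theorem of Li, Yao and Hayashi \cite[Theorem 3]{LYH}.
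Equation (\ref{e3}) is a counterpart, for random subspaces and quantum outputs, of the ensemble tightness in \cite{PTM}.

\begin{pf}
Proposition \ref{p1} gives the inequality $\ge$ in (\ref{e3}) and (\ref{e4}).

For the converse, fix $j$ and put $\sigma:=W_{\phi(\cA)}^{\otimes j}$.
Let Eve divide the copies of $\phi$ into groups of $j$, discard the remainder, and apply the pinching ${\cal E}_\sigma$ to each group.
This does not increase the leaked information, and Lemma \ref{l1} applies to the resulting states.
The variable $\Lambda$ is a product of $\lfloor n/(jb)\rfloor$ independent copies of a finitely valued variable $\Lambda_1$.
Put $\psi_j(s):=\frac1{jb}\log\rE\Lambda_1^s$.
The pinching inequality is $\rho\le v_j{\cal E}_\sigma(\rho)$, where the number $v_j$ of eigenvalues of $\sigma$ is polynomial in $j$.
It gives
\begin{align*}
\psi(s|\phi)-\frac{2\log v_j}{jb}\le\psi_j(s)\le\psi(s|\phi)\qquad(0\le s\le1).
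\end{align*}
Hence $\psi_j$ converges uniformly to $\psi(\cdot|\phi)$ on $[0,1]$.

For large $j$ we have $\psi_j(1)>0$, so the pinched states do not all coincide.
Their mutual information $\rE\log\Lambda_1$ is then positive, and $\rE\min\{\Lambda,\sL\}\to\infty$ as $n\to\infty$.
Let $\psi_j^*$ be the Legendre transform of $\psi_j$.
The theorems of Cram\'er and Varadhan \cite{DZ} and the minimax theorem yield
\begin{align*}
\lim_{n\to\infty}\frac{-1}n\log\rE\min\{\Lambda/\sL,1\}
=\min_r\big(\psi_j^*(r)+[R-r]_+\big)=\max_{0\le s\le1}\ sR-\psi_j(s).
\end{align*}
Now (\ref{e2}) and the limit $j\to\infty$ give (\ref{e3}).

If $R$ is subcritical, then $\psi_j'(1)>R$ for large $j$.
By Cram\'er's theorem, $\Pr\{\Lambda\ge e\sL\}$ then has the exponent $\sup_{s\ge0}\,sR-\psi_j(s)$, and this supremum is attained in $[0,1]$.
Thus (\ref{e1}) gives (\ref{e4}).

It remains to treat (\ref{efix}).
A degenerate code has $e(R|\phi)=R$, the largest possible value, so such codes do not affect the infimum.
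By (\ref{e3}), the upper limit in (\ref{efix}) is at most the infimum.
Conversely, let $\phi$ have length $n$, and let $s$ attain $e(R|\phi)$.
If $s\ge1/n$, Proposition \ref{p1} gives $\rE\,I(\phi,C_2)\le ne^{-ne(R|\phi)}$.
Otherwise $ne(R|\phi)\le R$, and
$I(\phi,C_2)\le n\log|\cX|\le ne^R(\log|\cX|)e^{-ne(R|\phi)}$.
So the lower limit is at least the infimum.
The linear case is identical.
\end{pf}

\subsection{Comparison}
In this subsection, $W$ is additive.
For linear codes $C_2\subset C_1$, we have $I(C_1,C_2)=H(W_{C_1})-H(W_{C_2})$.
Hence
\begin{align}
I(C_1,C_2)=I(C,C_2)-I(C,C_1)\qquad(C_2\subset C_1\subset C).\label{ech}
\end{align}
With $C=\cX^n$, this identity and (\ref{e3}) show that a uniformly random linear code $C_1$ of any rate above $R$ attains
\begin{align*}
\eran(R):=e(R|\cX)=\max_{0\le s\le1}\ sR-\psi(s).
\end{align*}
This is the sandwiched version of the exponent $e_{\rm R}$ of \cite{H}.
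For classical additive noise, the two exponents of \cite{H} are $e_{\rm R}=\eran$ and $e_{\rm G}=\eran/2$.

For fixed codes, we recall the inequality
$\widetilde H^\uparrow_\alpha\le\widetilde H^\downarrow_{2-1/\alpha}$
between the sandwiched conditional entropies \cite[Corollary 4]{TBH}.
With $\alpha=1+u$, it implies
$\psi(\frac u{1+u}|\phi)\le\frac1{1+u}\log\max_xQ_u(W_x\|\sigma)$
for every code $\phi$, every $u>0$ and every state $\sigma>0$.
Therefore $\efix(R)$ is at least
\begin{align*}
\egal(R):=\sup_{u>0,\ \sigma}\ \frac{uR-\log\max_xQ_u(W_x\|\sigma)}{1+u},
\end{align*}
whose classical form is due to \cite{H11}.
Choosing $\sigma=\oW$ and $u\le1$, we can summarize the known bounds as
\begin{align}
\tfrac12\eran(R)\le\egal(R)\le\efix(R)\le\elin(R)\le\eran(R).\label{eall}
\end{align}

We say that $W$ has a {\it gap} at $R$ when $\elin(R)<\eran(R)$.
Equivalently, some linear code $C$ of rate greater than $R$ satisfies $e(R|C)<\eran(R)$.
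The gap is called {\it strong} when $R$ is subcritical for such a code.
By (\ref{e4}), a strong gap cannot be closed by any choice of the subcode.

\begin{rem}
A strong gap also occurs for codes that Bob can decode.
Let $C$ be a code of length $b$ that gives a strong gap at $R$, and assume that Bob's channel is additive.
Let $R_1>R$ be such that $bR_1$ is less than Bob's mutual information for the uniform input on $C$.
Choose a uniformly random subspace $C_1\subset C^{(n)}$ of rate $R_1$.
Its average decoding error tends to zero \cite[Sec.~VI-A]{H}.
The average of $I(C^{(n)},C_1)$ has the exponent $e(R_1|C)$.
This exceeds $e(R|C)$, because $e(R|C)>0$ by (\ref{eall}).
By the Markov inequality, (\ref{e4}) and (\ref{ech}), there are codes $C_1$ with vanishing error such that
$I(C_1,C_2)\ge e^{-n(e(R|C)+o(1))}$ for every subcode $C_2\subset C_1$ of rate $R$.
\end{rem}

\section{Additive channels without gap}\label{s4}
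We consider the following class of additive channels.

\begin{condition}\label{c1}
The channel is a direct sum $W_x=\bigoplus_z\pi(z)W^z_x$, where $\pi$ is a distribution and each $W^z$ is an additive channel of one of the following kinds.
\begin{itemize}
\item[(a)] The states $W_x^z$ are pure.
\item[(b)] The average of the states $W^z_x$ is completely mixed, and $W^z_0$ has at most two distinct eigenvalues.
\end{itemize}
\end{condition}

The environment of a Pauli channel \cite[Sec.~VII]{H} is a direct sum of blocks of kind (a).
Kind (b) contains the $q$-ary symmetric channels and the orbits of a depolarized pure state under an irreducible representation.
A binary additive channel with $[W_0,W_1]=0$ also satisfies Condition \ref{c1}.
Indeed, $U_1$ exchanges the joint eigenspaces with eigenvalues $(\lambda,\mu)$ and $(\mu,\lambda)$, so the channel is a direct sum of binary symmetric channels and constant channels.

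\begin{thm}\label{t2}
Under Condition \ref{c1}, every code $\phi$, linear or not, satisfies $\psi(s|\phi)\le\psi(s)$ for $0\le s\le1$.
Hence $\efix(R)=\elin(R)=\eran(R)$ for all $R$.
\end{thm}

When only kind (a) occurs, one can check that $\egal=\eran$, so the theorem already follows from (\ref{eall}).
This is no longer so with kind (b).
For the general case we need the next lemma, which is proved in Appendix \ref{a2}.

\begin{lem}\label{l2}
For an additive channel $W$ and $0<s\le1$, put
\begin{align*}
V_x:=\frac{\Tr F_x}{\Tr F_x^{1+s}}\ \oW^{p/2}F_x^{1+s}\oW^{p/2}.
\end{align*}
Then every distribution $P$ satisfies
$\sum_xP(x)Q_s(W_x\|V\circ P)\le Q_s(W_0\|\oW)$.
\end{lem}

\par\noindent{\it Proof of Theorem \ref{t2}:}\
Both $e^{n\psi(s|\phi)}$ and $e^{n\psi(s)}$ are averages over the labels $(z_1,\ldots,z_n)$, with weight $\prod_i\pi(z_i)$, of the corresponding quantities for the blocks.
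So it suffices to treat $W_x=\bigotimes_iW^i_{x_i}$, where each $W^i$ is of kind (a) or (b).
Put $\gamma_i:=Q_s(W^i_0\|\oW^i)$, and let $V^i$ be given by Lemma \ref{l2}.

There are numbers $\kappa_i\in[0,1]$, independent of $x$, such that
\begin{align}
W^i_x=\kappa_iV^i_x+(1-\kappa_i)\oW^i.\label{emix}
\end{align}
For kind (a), $F_x$ has rank one, so $V^i_x=W^i_x$.
For kind (b), $V^i_x$ is the normalization of $(W^i_x)^{1+s}$.
The three states in (\ref{emix}) are then mixtures of the two normalized eigenprojections of $W^i_x$.
The weight of the upper eigenspace increases from $\oW^i$ to $W^i_x$ to $V^i_x$, which proves (\ref{emix}).

For $S\subset\{1,\ldots,n\}$, put $\kappa_S:=\prod_{i\in S}\kappa_i\prod_{i\notin S}(1-\kappa_i)$.
Let $P$ be any distribution on $\cX^n$ and let $P_S$ be its marginal on $S$.
A superscript $S$ denotes the tensor product over $S$.
By (\ref{emix}),
\begin{align*}
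W\circ P=\sum_S\kappa_S\,(V^S\circ P_S)\otimes\oW^{S^c}.
\end{align*}
The convexity and the multiplicativity of $Q_s$ give
\begin{align*}
\sum_xP(x)Q_s(W_x\|W\circ P)
\le\sum_S\kappa_S\prod_{i\notin S}\gamma_i\sum_{x_S}P_S(x_S)Q_s(W^S_{x_S}\|V^S\circ P_S)
\le\prod_{i=1}^n\gamma_i.
\end{align*}
The last step is Lemma \ref{l2} for the additive channel $W^S$, whose associated channel is $V^S$.
Theorem \ref{t1} and (\ref{eall}) now give the equality of the exponents.
\hfill$\Box$

\section{Additive channels with gap}\label{s5}
\subsection{Tightness of the known bounds}
The inequality $\psi(s|C)>\psi(s)$ means that revealing the syndrome of $C$ lowers a conditional R\'enyi entropy by more than the length of the syndrome.
This entropy is known to violate the chain rule \cite{IS}.
The following channels make the violation as large as (\ref{eall}) permits.

\begin{thm}\label{t3}
Let $q=2$, $K=2^m\ge2$ and $0<t<1$.
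On $\cX=\bF_2^m\times\bF_2$, consider the additive noise
\begin{align*}
P(j,0)=\frac1{K+K^{1-t}}\quad(j\in\bF_2^m),\qquad
P(0,1)=\frac{K^{1-t}}{K+K^{1-t}},
\end{align*}
which vanishes elsewhere.
At $R=\frac12\log K$, this channel has a strong gap, and
\begin{align*}
\egal(R)=\efix(R)=\elin(R)=\log\cosh(tR).
\end{align*}
For $t=\frac12$, this value equals $\frac12\eran(R)$, which is the exponent $e_{\rm G}$ of \cite{H}.
\end{thm}

\begin{pf}
Take the code $C=\bF_2^m\times\{0\}$ of length one, whose rate is $2R$.
On $C$, the channel is an erasure channel, so
\begin{align*}
\psi(s|C)=\log\frac{K+K^{1-t+s}}{K+K^{1-t}}.
\end{align*}
This function is strictly convex and has the slope $R$ at $s=t$.
Hence $R$ is subcritical, and $e(R|C)=tR-\psi(t|C)=\log\cosh(tR)$.

Put $u:=t/(1-t)$.
Equation (\ref{ecl}) gives $\psi(u)=(1+u)\psi(t|C)$, and therefore
\begin{align*}
\egal(R)\ge\frac{uR-\psi(u)}{1+u}=e(R|C)\ge\elin(R).
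\end{align*}
Together with (\ref{eall}), this proves the equalities.
Since $\psi$ is strictly convex and $t<u$, we have $\psi(t)<\frac tu\psi(u)=\psi(t|C)$.
Thus $\eran(R)>e(R|C)$.
For $t=\frac12$ we have $u=1$, so $\eran(R)\ge R-\psi(1)=2e(R|C)$.
The opposite inequality is in (\ref{eall}).
\end{pf}

The case $K=2$ has four inputs.
For $K=4$ and $t=\frac12$, the noise is $(1,1,1,1,2,0,0,0)/6$.
At $R=\log2$, a random code then has the exponent $\log\frac98$, and the code $C^n$ has the exponent $\frac12\log\frac98$ with its best subcode.

\subsection{Single parity check codes}
We next derive a test for a gap that applies to every additive channel.
For a character $\chi$ of the group $\cX$ and $0<s\le1$, we define
\begin{align}
\rho_\chi&:=\frac1{|\cX|}\sum_x\chi(x)W_x,\qquad
z_\chi(t):=\Tr F_0^{1+s}\,\oW^{-\frac12+it}\rho_\chi\oW^{-\frac12-it},\label{ez}\\
w(t)&:=\frac{\sin\pi p}{\cosh2\pi t+\cos\pi p}>0\qquad(t\in\mathbb R).\nonumber
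\end{align}

\begin{lem}\label{l3}
For $n\ge2$, the code $C=\{x\in\cX^n:\sum_ix_i=0\}$ satisfies
\begin{align*}
e^{n\psi(s|C)}\ge e^{n\psi(s)}-(1+s)J_n(s),\qquad
J_n(s):=\int_{-\infty}^\infty w(t)\sum_{\chi\ne1}z_\chi(t)^n\,dt,
\end{align*}
and $J_n(s)$ is real.
\end{lem}
Appendix \ref{a3} contains the proof.

\begin{lem}\label{l4}
Suppose that $s_0\in(0,1]$ is the only maximizer of $sR-\psi(s)$ on $[0,1]$, and that $J_n(s_0)<0$ for some $n\ge2$.
Then $W$ has a gap at $R$, and the gap is strong if $s_0<1$.
\end{lem}

\begin{pf}
Let $C$ be the code of Lemma \ref{l3}.
The continuous function $g(s):=\psi(s|C)-\psi(s)$ is positive at $s_0$.
The code $C':=C\times\cX^m$ has rate greater than $R$ for large $m$, and
\begin{align*}
sR-\psi(s|C')=sR-\psi(s)-\frac n{n+m}g(s).
\end{align*}
On a neighborhood of $s_0$, this is smaller than $\eran(R)$ because $g>0$.
Outside the neighborhood, $sR-\psi(s)$ stays below $\eran(R)$ by a positive amount, while the last term tends to zero uniformly.
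Hence $e(R|C')<\eran(R)$ for large $m$.
If $s_0<1$, the value at $s_0$ exceeds the value at $1$ for large $m$, so $R$ is subcritical for $C'$.
\end{pf}

\subsection{Classical noise in odd characteristic}
\begin{thm}\label{t4}
Let $q$ be odd, and let $W$ have a non-uniform additive noise $P$ on $\cX$.
\begin{itemize}
\item[(i)] For Lebesgue-almost every $P$, there is a gap at all but finitely many $R\in(I(X;E),\log|\cX|)$.
\item[(ii)] Let $\cX=\bF_3$.
If the three values of $P$ are distinct, there is a gap at every $R$ in this interval.
Otherwise there is no gap at any rate.
\end{itemize}
These gaps are strong when $R<\psi'(1)$.
\end{thm}

\begin{pf}
Write $\widehat f(\chi):=\sum_yf(y)\chi(y)$.
The number (\ref{ez}) does not depend on $t$ and equals
\begin{align*}
z_\chi=|\cX|^s\,\widehat{P^{1+s}}(\chi)\,\overline{\widehat P(\chi)}.
\end{align*}
Suppose that no $z_\chi$ with $\chi\ne1$ is real.
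The rational function
\begin{align*}
\sum_{n\ge2}\zeta^n\sum_{\chi\ne1}z_\chi^n=\sum_{\chi\ne1}\frac{(z_\chi\zeta)^2}{1-z_\chi\zeta}
\end{align*}
then has poles, but none on the positive axis.
By Pringsheim's theorem \cite[Theorem IV.6]{FS}, a power series with non-negative coefficients and finite radius of convergence $r$ is singular at $r$.
So some coefficient is negative, and $J_n(s)<0$ for some $n\ge2$.

When $\psi$ is strictly convex, each $R>\psi'(0)$ has a unique maximizer $s_0\in(0,1]$.
We have $s_0<1$ exactly when $R<\psi'(1)$, and then $R=\psi'(s_0)$.
By Lemma \ref{l4}, it remains to find the values of $s$ at which some $z_\chi$ is real.

(i) At $s=1$, ${\rm Im}\,z_\chi$ is a polynomial in $P$.
Since $q$ is odd, a non-trivial character takes a non-real value $\chi(y)$.
If $P$ is supported on $\{0,y\}$ with distinct positive values $a$ and $b$, then
${\rm Im}\,z_\chi=|\cX|ab(b-a)\,{\rm Im}\,\chi(y)\ne0$.
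Hence almost every $P$ has full support and satisfies ${\rm Im}\,z_\chi\ne0$ at $s=1$ for all $\chi\ne1$.
For such $P$, the analytic functions $s\mapsto{\rm Im}\,z_\chi$ have finitely many zeros in $[0,1)$.
These zeros exclude finitely many rates.

(ii) For $\cX=\bF_3$, ${\rm Im}\,z_\chi$ is a nonzero multiple of
\begin{align*}
\sum_{y\in\bF_3}\big(P(y)P(y+1)^{1+s}-P(y+1)P(y)^{1+s}\big).
\end{align*}
This is twice the signed area of the triangle with vertices $(P(y),P(y)^{1+s})$.
Three distinct points on a strictly convex curve are not collinear, so it is nonzero for all $s>0$.
If two values of $P$ coincide, Theorem \ref{t2} applies.
\end{pf}

\subsection{A binary channel with non-commuting outputs}
For $\cX=\bF_2$, there is one non-trivial character, and $z(t):=z_\chi(t)$ is real.
The preceding argument is therefore unavailable.
However, $z(t)$ can oscillate when $W_0$ does not commute with $\oW$.
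We arrange that its negative values reach farther than its positive values.

\begin{thm}\label{t5}
Let $q=2$.
For every $s_0\in(0,1)$, there is an additive channel on $\cX=\bF_2$ with positive definite output states on $\mathbb C^4$ that has a strong gap at every rate in an open interval around $\psi'(s_0)$.
\end{thm}

\begin{pf}
We fix $s=s_0$.
Indices are taken modulo $4$.
For a positive definite state $\sigma={\rm diag}(\lambda_1,\ldots,\lambda_4)$ and $0<\epsilon<\frac12$, we put
\begin{align*}
T:=\begin{pmatrix}0&1&0&-i\\1&0&1&0\\0&1&0&1\\i&0&1&0\end{pmatrix},\qquad
W_x:=\sigma^{1/2}\big(I+(-1)^x\epsilon T\big)\sigma^{1/2}.
\end{align*}
These states are positive definite because $\|T\|\le2$.
The channel is additive with $U_1={\rm diag}(1,-1,1,-1)$, and $\oW=\sigma$.

Put $d_j:=\lambda_j^{1/(1+s)}$.
The matrix $F:=F_0$ has the entries $F_{jj}=d_j$, $F_{j,j+1}=\epsilon\sqrt{d_jd_{j+1}}\,T_{j,j+1}$ and $F_{j,j+2}=0$.
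From (\ref{ez}), we obtain
\begin{align}
z(t)=2\,{\rm Re}\sum_{j=1}^4c_je^{it\omega_j},\qquad
c_j:=\frac{(F^{1+s})_{j+1,j}F_{j,j+1}}{\sqrt{d_jd_{j+1}}},\qquad
\omega_j:=\log\frac{\lambda_j}{\lambda_{j+1}}.\label{ec}
\end{align}
On the torus $(\mathbb R/2\pi\mathbb Z)^3$, we define
\begin{align*}
\Phi(\theta_1,\theta_2,\theta_3):=2\epsilon^{-2}\,{\rm Re}\sum_{j=1}^4c_je^{i\theta_j},\qquad
\theta_4:=-\theta_1-\theta_2-\theta_3.
\end{align*}
Then $z(t)=\epsilon^2\Phi(t\omega_1,t\omega_2,t\omega_3)$.
With $\boldsymbol\pi:=(\pi,\pi,\pi)$, we also have $\Phi(\theta+\boldsymbol\pi)=-\Phi(\theta)$.
In the first three steps, we take $\sigma={\rm diag}(1,1,2,2)/6$.

{\it Step 1: ${\rm Im}\,c_1\ne{\rm Im}\,c_3$.}
Hermite interpolation at the eigenvalues of $F$ gives
$F^{1+s}=a_0I+a_1F+a_2F^2+a_3F^3$ with real coefficients.
The coefficient $a_3$ is a third divided difference of $x^{1+s}$ at positive points.
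It is nonzero because $(1+s)s(s-1)\ne0$.

The entries $F_{j+1,j}$ and $(F^2)_{j+1,j}$ are real multiples of $F_{j+1,j}$.
The same holds for each term of $(F^3)_{j+1,j}$, except for the term $F_{j+1,j+2}F_{j+2,j+3}F_{j+3,j}$ that goes around the cycle.
Since $F_{12}F_{23}F_{34}F_{41}=i\epsilon^4d_1d_2d_3d_4$, we find
\begin{align*}
{\rm Im}\,c_j=\frac{a_3\epsilon^4d_1d_2d_3d_4}{\sqrt{d_jd_{j+1}}}.
\end{align*}
The claim follows from $d_1d_2\ne d_3d_4$.

{\it Step 2: the maximum of $\Phi$ is near the origin but not at the origin.}
As $\epsilon\to0$, $\epsilon^{-2}c_j$ tends to $\sqrt{d_jd_{j+1}}$ times the first divided difference of $x^{1+s}$ at $d_j$ and $d_{j+1}$.
We call this positive limit $r_j$.
Then $\Phi$ converges in $C^2$ to $2\sum_jr_j\cos\theta_j$.
The limit has its only maximum at the origin, where its Hessian is negative definite.
Hence, for small $\epsilon$, $\Phi$ has a unique maximizer $\theta^*$, which tends to $0$ with $\epsilon$, and
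\begin{align}
\beta_1\,{\rm dist}(\theta,\theta^*)^2\le\Phi(\theta^*)-\Phi(\theta)\le\beta_2\,{\rm dist}(\theta,\theta^*)^2\label{equad}
\end{align}
on the whole torus.
The constants $\beta_1,\beta_2>0$ do not depend on $\epsilon$.

The equation $(\partial_1-\partial_3)\Phi(\theta^*)=0$ reads
${\rm Im}(c_1e^{i\theta_1^*})={\rm Im}(c_3e^{i\theta_3^*})$.
By Step 1, $(\theta_1^*,\theta_3^*)\ne(0,0)$.
We now fix $\epsilon$ so small that $\delta:=\max\{|\theta_1^*|,|\theta_3^*|\}$ satisfies
$\beta_2\delta^2<\beta_1(\pi-\delta)^2$.
We assume $\theta_1^*\ne0$.
Otherwise, the first and third coordinates exchange their roles below.

{\it Step 3: a subtorus on which the negative values dominate.}
Choose an integer $m$ with $|2m\theta_1^*+\theta_3^*-\pi|\le\delta$.
Put $k:=(2m,0,1)$ and ${\cal T}:=\{\theta:k\cdot\theta\in2\pi\mathbb Z\}$.
Since $k\cdot\boldsymbol\pi$ is an odd multiple of $\pi$,
\begin{align*}
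{\rm dist}(\theta^*,{\cal T})\ge\frac{\pi-\delta}{|k|},\qquad
{\rm dist}(\theta^*+\boldsymbol\pi,{\cal T})\le\frac\delta{|k|}.
\end{align*}
Then (\ref{equad}) and $\Phi(\theta+\boldsymbol\pi)=-\Phi(\theta)$ give
\begin{align}
\max_{\cal T}\Phi\le\Phi(\theta^*)-\frac{\beta_1(\pi-\delta)^2}{|k|^2}
<\Phi(\theta^*)-\frac{\beta_2\delta^2}{|k|^2}\le\max_{\cal T}(-\Phi).\label{eT}
\end{align}

{\it Step 4: choice of the spectrum.}
Keeping $\epsilon$ and $m$ fixed, we perturb $\sigma$ so that
$(\omega_1,\omega_2,\omega_3)=(\eta,-\log2,-2m\eta)$,
where $\eta/\log2$ is irrational.
The coefficients $c_j$ are continuous in $\sigma$.
So $\max_{\cal T}\Phi<\max_{\cal T}(-\Phi)$ remains true for small $\eta$.
The line $t\mapsto t(\omega_1,\omega_2,\omega_3)$ lies in ${\cal T}$ and is dense in it.
Hence $\sup_tz(t)<\sup_t(-z(t))$, and the right-hand side is necessarily positive.

Put $\mu:=[\sup_tz(t)]_+$ and choose $\nu$ with $\mu<\nu<\sup_t(-z(t))$.
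For odd $n$,
\begin{align*}
J_n(s_0)\le\mu^n\int_{-\infty}^\infty w(t)\,dt-\nu^n\int_{\{z<-\nu\}}w(t)\,dt.
\end{align*}
The set $\{z<-\nu\}$ is open and non-empty, so $J_n(s_0)<0$ for large odd $n$.

{\it Step 5: the rates.}
The function $\psi$ is convex and analytic on $[0,\infty)$.
We claim that it is not linear.
The matrix $D_{\max}(W_0\|\sigma)I+\log\sigma-\log W_0$ is non-negative by the operator monotonicity of the logarithm, and it is nonzero because $W_0\ne\sigma$.
Its trace against $W_0>0$ shows that $D(W_0\|\sigma)<D_{\max}(W_0\|\sigma)$, which proves the claim.

Thus $\psi$ is strictly convex.
The rate $R:=\psi'(s_0)$ satisfies $0<R<D_{\max}(W_0\|\sigma)\le\log2$, and $s_0$ is its only maximizer.
Lemma \ref{l4} gives a strong gap at $R$.
For the code obtained there, the definition of a strong gap consists of strict inequalities between continuous functions of $R$.
They remain true on an open interval.
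\end{pf}

\section{Application to channels defined by graphs}\label{s6}
The formula for $\efix$ in Theorem \ref{t1} involves codes of all lengths.
We show that evaluating it in general is at least as hard as evaluating the Shannon capacity of a graph \cite{Shannon}.
The use of a family of channels whose performance tends to a graph capacity has a precedent in the study of the zero-undetected-error capacity \cite{BLS}.

Let $G$ be a graph with vertex set ${\cal V}$ and $N:=|{\cal V}|$.
Let ${\rm ind}(G^n)$ be the independence number of its $n$-th strong power.
Its Shannon capacity is
$\Theta:=\sup_n{\rm ind}(G^n)^{1/n}=\lim_n{\rm ind}(G^n)^{1/n}$.
Let ${\cal J}$ be an abelian group of order $K\ge2$.

We define a classical channel from $\cX:={\cal V}\times{\cal J}$ to $\cX\cup\{*\}$.
On the input $(v,j)$, a vertex $u$ is drawn uniformly from ${\cal V}$.
If $u=v$, the output is $(v,j)$.
If $u$ is adjacent to $v$, the output is $(u,j')$ with a uniformly random $j'$.
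Otherwise the output is $*$.

\begin{thm}\label{t6}
This channel satisfies
\begin{align}
\efix(R)&\le\log N&&\text{for }R<\log(K\Theta),\label{eg1}\\
\efix(R)&\ge\log N+R-\log(K\Theta+2N)&&\text{for all }R.\label{eg2}
\end{align}
Hence the threshold $R^*:=\sup\{R:\efix(R)\le\log N\}$ satisfies
$\Theta\le e^{R^*}/K\le\Theta+2N/K$.
The same statements hold when the average over $C_2$ in (\ref{efix}) is replaced by the minimum and the limit by the lower limit.
\end{thm}

\begin{pf}
Let $R<\log(K\Theta)$ and let $n$ be large.
There is a code with $q^{l_n+1}$ words whose vertex parts lie in an independent set of $G^n$.
With probability $N^{-n}$, Eve's output equals the transmitted word.
No other codeword can produce this output, so Eve then knows the message.
Thus $I(\phi,C_2)\ge N^{-n}\log q$ for every $C_2$, which proves (\ref{eg1}) for both the average and the minimum.

By Proposition \ref{p1} with $s=1$, (\ref{eg2}) follows once we show, for every code $\phi$,
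\begin{align}
e^{n\psi(1|\phi)}\le(2+K\Theta/N)^n.\label{eg3}
\end{align}
Let $X$ be a uniform codeword and let $Y$ be Eve's output.
Sums over $y$ are restricted to outputs of positive probability.
We have
$e^{n\psi(1|\phi)}=\sum_{x,y}\Pr\{X=x|Y=y\}\prod_iW_{x_i}(y_i)$.
Put $\beta(y):=1/(NK)$ for $y\in\cX$ and $\beta(*):=1$.
Then $\sum_y\beta(y)=2$ and $W_x(y)\le\frac1N\delta_{x,y}+\beta(y)$.
Expanding the product, we obtain
\begin{align}
e^{n\psi(1|\phi)}\le\sum_{S\subset\{1,\ldots,n\}}N^{-|S|}\sum_{y_{S^c}}\prod_{i\notin S}\beta(y_i)
\sum_{y_S\in\cX^S}\Pr\{X_S=y_S|Y=y\}.\label{eg4}
\end{align}
It is enough to bound the innermost sum by $(K\Theta)^{|S|}$.

Fix $S$ and $y_{S^c}$, and let $P'$ be the law of $X_S$ given $Y_{S^c}=y_{S^c}$.
Define the matrix $Z(y,x):=NW_x(y)$ for $x,y\in\cX$.
By the Bayes rule, the innermost sum equals
\begin{align}
\sum_{y:P'(y)>0}\frac{P'(y)}{(Z^{\otimes S}P')(y)}.\label{eg5}
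\end{align}
For a map $f:{\cal V}\to{\cal J}$, let $G_f$ be the graph on $\cX$ in which $(v,j)$ and $(u,j')$ are adjacent when $u$ and $v$ are adjacent and $j-f(v)=j'-f(u)$.
It consists of $K$ disjoint copies of $G$.
Let $Z_f$ be its adjacency matrix plus the identity.
Then $Z$ is the uniform average of the matrices $Z_f$.

By the convexity of $1/x$, (\ref{eg5}) is at most the average of the same expression with $\bigotimes_{i\in S}Z_{f_i}$ in place of $Z^{\otimes S}$.
The denominator is now the $P'$-probability of the closed neighborhood of $y$ in the strong product of the graphs $G_{f_i}$.
The independence number of this product is $K^{|S|}{\rm ind}(G^{|S|})\le(K\Theta)^{|S|}$.

The weighted Caro--Wei argument (see \cite{AS} for the unweighted form) bounds the sum by this independence number.
To see this, give each vertex $y$ with $P'(y)>0$ an independent exponential clock of rate $P'(y)$.
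The vertices that ring first in their closed neighborhoods form an independent set, and its expected size is the sum in question.
This proves (\ref{eg3}).
\end{pf}

Inequalities (\ref{eg1}) and (\ref{eg2}) locate $\log(K\Theta)$ from approximate values of $\efix$ on a grid of rates.
Hence an algorithm that approximates $\efix$ for classical channels with rational entries would approximate $\Theta$ for every graph.

The pentagon gives an example with linear codes.
Take $q=5$, ${\cal V}=\bF_5$ and ${\cal J}=\bF_5^m$, so that the channel is additive.
The independent set $\{(v,2v)\}$ of $G^2$ is linear, and $\Theta=\sqrt5$ by Lov\'asz's theorem \cite{Lovasz}.
The proof of (\ref{eg1}) then works with linear codes.
So the threshold for $\elin$ also satisfies $\sqrt5K\le e^{R^*}\le\sqrt5K+10$.
On the other hand, $e^{\psi(1)}=\frac{K+2}3+\frac25$, so the threshold for $\eran$ satisfies $e^{R^*}\le\frac53K+\frac{16}3$.

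\section{Conclusion}
We have shown that fixing the error correcting code can lower the exponent of leaked mutual information.
For additive channels, the largest possible loss is exactly a factor of two, and the fixed code exponent of \cite{H} is attained.
Table \ref{tab} collects the results.

Several questions remain.
Theorems \ref{t4} and \ref{t5} show that a gap exists but give no estimate of its size, which may be small.
Theorems \ref{t2} and \ref{t5} do not settle general binary additive channels with outputs of dimension two or three.
All our lower bounds on leaked information concern encoders that are uniform on cosets.

\begin{table}[htb]
\caption{Exponents for fixed codes}\label{tab}
\begin{center}
\begin{tabular}{|l|l|l|c|}
\hline
Channel to Eve & Sacrifice rate & Result & Theorem\\ \hline
Condition \ref{c1} & all & $\efix=\elin=\eran$ & \ref{t2}\\ \hline
noise of Theorem \ref{t3}, $t=\frac12$ & $\frac12\log K$ & $\efix=\elin=\frac12\eran$ & \ref{t3}\\ \hline
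almost every noise, $q$ odd & all but finitely many above $I(X;E)$ & $\elin<\eran$ & \ref{t4}\\ \hline
a binary channel on $\mathbb C^4$ & an open interval & $\elin<\eran$ & \ref{t5}\\ \hline
channel of a graph $G$ & threshold $R^*$ & $0\le e^{R^*}/K-\Theta\le2N/K$ & \ref{t6}\\ \hline
\end{tabular}
\end{center}
\end{table}

\appendices

\section{Proof of Lemma \ref{l1}}\label{a1}
We work on the support of $\sigma$.
On the algebra of matrices commuting with $\sigma$, the functional $\tau(B):=\Tr\sigma B$ is a normalized trace.
We write $\langle\cdot\rangle$ for the uniform average over $a\in\cA$, so that $\langle\ell_a\rangle=I$.
Put $Z_a:=\frac1\sL\sum_{u\in C_2}\ell_{a+u}$.
Then $\tau(Z_a)=1$ and $I(C_2)=\langle\tau(Z_a\log Z_a)\rangle$.
If $B_a$ depends only on the coset of $a$, we have
\begin{align}
\langle\tau(Z_aB_a)\rangle=\langle\tau(\ell_aB_a)\rangle.\label{ea1}
\end{align}

We first prove (\ref{e1}).
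The function $f(y):=y-1-\log y$ is non-negative and convex, and it decreases on $(0,1]$.
We let $f(Z_a^{-1})$ vanish on the kernel of $Z_a$.
By (\ref{ea1}),
\begin{align*}
I(C_2)=\langle\tau(Z_a\log Z_a-Z_a+I)\rangle
\ge\langle\tau(Z_af(Z_a^{-1}))\rangle=\langle\Tr\rho_af(Z_a^{-1})\rangle.
\end{align*}
We evaluate the last trace in a common eigenbasis of $\sigma$ and $\ell_a$.
If a basis vector $|v\rangle$ has $\ell_a$-eigenvalue at least $e\sL$, then $Z_a\ge e|v\rangle\langle v|$.
So $|v\rangle$ lies in the support of $Z_a$, and $\langle v|Z_a^{-1}|v\rangle\le1/e$.
The Jensen inequality gives $\langle v|f(Z_a^{-1})|v\rangle\ge f(1/e)=1/e$.
The other basis vectors contribute non-negative terms, and (\ref{e1}) follows.

Next, we prove (\ref{e2}).
Put
\begin{align*}
g_a:=\min\{\ell_a,\sL\},\qquad\bar g:=\langle g_a\rangle,\qquad
h_a:=g_a-\bar g,\qquad H_a:=\frac1\sL\sum_{u\in C_2}h_{a+u}.
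\end{align*}
Since $0\le\bar g\le I$, we have $H_a\ge-I$.
Also $\langle h_a\rangle=\langle H_a\rangle=0$.
For $0<\epsilon\le\frac12$, Klein's inequality gives
\begin{align*}
\tau(Z_a\log Z_a)\ge\tau(Z_a\log(I+\epsilon H_a))-\epsilon\tau(H_a).
\end{align*}
Using $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$ and (\ref{ea1}), we obtain
\begin{align}
I(C_2)\ge\epsilon\langle\tau(\ell_aH_a)\rangle-\epsilon^2\langle\tau(\ell_aH_a^2)\rangle.\label{ea2}
\end{align}

Let $p_1$ be the probability that $C_2$ contains a given nonzero vector, and let $p_2$ be the probability that it contains two given linearly independent vectors.
Then $p_2\le p_1\le\sL/\sN\le\frac12$.
Since $\sum_uh_{a+u}=0$,
\begin{align*}
\sL\,\rE H_a&=(1-p_1)h_a,\\
\sL^2\,\rE H_a^2&=(1-p_1)h_a^2+(p_1-p_2)\sum_{u,v\ \text{linearly dependent}}h_{a+u}h_{a+v}.
\end{align*}
In the last sum, the pairs with $u=0$ or $v=0$ contribute $-h_a^2$.
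The nonzero vectors of a line contribute
$(\sum_uh_{a+u})^2\le(q-1)\sum_uh_{a+u}^2$, where $u$ runs over these $q-1$ vectors.
Therefore
\begin{align*}
\sL^2\,\rE H_a^2\le h_a^2+(q-1)\frac{\sL}{\sN}\sum_{a'}h_{a'}^2.
\end{align*}

Put $\mu:=\rE\min\{\Lambda,\sL\}=\langle\tau(\ell_ag_a)\rangle\ge2$.
Using $h_a^2\le2g_a^2+2\bar g^2$ in the second line, we have
\begin{align*}
\langle\tau(\ell_ah_a)\rangle&=\mu-\tau(\bar g)\ge\mu/2,\\
\langle\tau(\ell_ah_a^2)\rangle&\le2\sL\mu+2\le3\sL\mu,\\
\langle\tau(h_a^2)\rangle&\le\langle\tau(g_a^2)\rangle\le\mu.
\end{align*}
Substitution into (\ref{ea2}) gives
$\rE\,I(C_2)\ge\frac\mu\sL\big(\frac\epsilon4-(q+2)\epsilon^2\big)$.
The choice $\epsilon=\frac1{8(q+2)}$ yields (\ref{e2}).

\section{Proof of Lemma \ref{l2}}\label{a2}
Put $Y:=\oW^p$.
By additivity, $\Tr F_x$ and $\Tr F_x^{1+s}$ do not depend on $x$.
Averaging over $x$, we find
\begin{align*}
\gamma:=\Tr F_x=\Tr\oW^{1-p}=\Tr Y^{1/s}.
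\end{align*}
Put $c:=Q_s(W_0\|\oW)/\gamma$, $\sigma:=V\circ P$ and $B:=Y^{1/2}\sigma^{-p/2}$.
Then
\begin{align*}
\sum_xP(x)F_x^{1+s}=c\,Y^{-1/2}\sigma Y^{-1/2},\qquad\Tr\sigma Y^{-1}=\gamma.
\end{align*}
The matrices $V_x$ and $W_x$ have the same support, so $Q_s(W_x\|\sigma)$ is defined whenever $P(x)>0$.
The Araki--Lieb--Thirring inequality \cite{Araki} gives
\begin{align*}
Q_s(W_x\|\sigma)=\Tr(B^\dagger F_xB)^{1+s}\le\Tr F_x^{1+s}(BB^\dagger)^{1+s}.
\end{align*}
Since $(BB^\dagger)^{1+s}=B(B^\dagger B)^sB^\dagger$, averaging over $x$ yields
\begin{align*}
\sum_xP(x)Q_s(W_x\|\sigma)\le c\,\Tr\sigma^{1-p}(\sigma^{-p/2}Y\sigma^{-p/2})^s
\le c\sum_{i:\sigma_i>0}\sigma_i^{1-s}Y_{ii}^s.
\end{align*}
Here $\sigma_i$ are the eigenvalues of $\sigma$, and the matrix entries refer to its eigenbasis.
The last step uses the Jensen inequality for $x^s$ and the relation $p(1+s)=s$.

The Jensen inequality also gives $Y_{ii}^{-1}\le(Y^{-1})_{ii}$ and $Y_{ii}^{1/s}\le(Y^{1/s})_{ii}$.
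Hence, by the H\"older inequality,
\begin{align*}
\sum_{i:\sigma_i>0}\Big(\frac{\sigma_i}{Y_{ii}}\Big)^{1-s}\big(Y_{ii}^{1/s}\big)^s
\le(\Tr\sigma Y^{-1})^{1-s}(\Tr Y^{1/s})^s=\gamma.
\end{align*}
The resulting bound is $c\gamma=Q_s(W_0\|\oW)$.

\section{Proof of Lemma \ref{l3}}\label{a3}
The orthogonality of characters gives
\begin{align*}
W_C=\sigma+\Delta,\qquad\sigma:=\oW^{\otimes n},\qquad\Delta:=\sum_{\chi\ne1}\rho_\chi^{\otimes n}.
\end{align*}
Put $\rho:=W_0^{\otimes n}$.
Since $C$ is linear and $W$ is additive, $e^{n\psi(s|C)}=Q_s(\rho\|\sigma+\Delta)$.
The function
\begin{align*}
f(\lambda):=Q_s(\rho\|\sigma+\lambda\Delta)
=\Tr\big(\rho^{1/2}(\sigma+\lambda\Delta)^{-p}\rho^{1/2}\big)^{1+s}
\end{align*}
is finite and convex on $[0,1]$, and $f(0)=e^{n\psi(s)}$.
So it suffices to show that $f'(0)=-(1+s)J_n(s)$.

We use the classical Fourier integral (see \cite[Ch.~5]{Bhatia})
\begin{align*}
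\frac{\sinh(pu/2)}{\sinh(u/2)}=\int_{-\infty}^\infty w(t)e^{itu}\,dt.
\end{align*}
With $u=\log(a/b)$, it expresses the divided difference of $x^{-p}$ as
\begin{align*}
\frac{a^{-p}-b^{-p}}{a-b}=-\int_{-\infty}^\infty w(t)\,a^{-\frac{1+p}2+it}\,b^{-\frac{1+p}2-it}\,dt.
\end{align*}
Therefore
\begin{align}
\frac d{d\lambda}(\sigma+\lambda\Delta)^{-p}\Big|_{\lambda=0}
=-\int_{-\infty}^\infty w(t)\,\sigma^{-\frac{1+p}2+it}\Delta\,\sigma^{-\frac{1+p}2-it}\,dt.\label{ec1}
\end{align}
The derivative $f'(0)$ is $1+s$ times the trace of (\ref{ec1}) against
\begin{align*}
\rho^{1/2}(\rho^{1/2}\sigma^{-p}\rho^{1/2})^s\rho^{1/2}
=\sigma^{p/2}(F_0^{1+s})^{\otimes n}\sigma^{p/2}.
\end{align*}
Hence
\begin{align*}
f'(0)=-(1+s)\int_{-\infty}^\infty w(t)\,
\Tr(F_0^{1+s})^{\otimes n}\sigma^{-\frac12+it}\Delta\,\sigma^{-\frac12-it}\,dt.
\end{align*}
For each character, the trace factorizes over the $n$ positions, so it equals $\sum_{\chi\ne1}z_\chi(t)^n$.
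Thus $f'(0)=-(1+s)J_n(s)$, and in particular $J_n(s)$ is real.

\end{document}
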